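# Bandit Change-Point Detection Under Masking: The Sharp Second-Order Delay with One Sensor and the Value of a Spare Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $q$ of $K$ data streams can be observed per time step, a change can be hidden by other streams that attract the sensors. We study the worst-case detection delay when all streams initially have a known density $f_0$, an unknown stream changes to a known density $f_1$, and the others may then behave arbitrarily. In the Gaussian model, such masking can make the delay of Zhang and Mei's TSSRP algorithm linear in the false alarm constraint $\gamma$. We determine how far this can be improved. Suppose that the log-likelihood ratio has mean $I$ and finite variance $\sigma^2$ under $f_1$. For $q=1$, fixed $K\ge2$ and $\gamma\to\infty$, the minimax delay is
$$\frac{\log\gamma}{I}+(c_K+o(1))\sqrt{\frac{\sigma^2\log\gamma}{I^3}},\qquad\text{where}\quad \frac{c_K\{1-\Phi(c_K)\}}{\varphi(c_K)}=1-\frac1K,$$
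and $\varphi,\Phi$ are the standard normal density and distribution function. With two or more sensors the square-root term disappears, and the minimax delay is $\log\gamma/I+O(1)$. We extend both results to changes that affect a set of streams.

## 1 Introduction

An undesired event in a monitored system often has side effects that are hard to model. A manufacturing fault may shift one variable and make others intermittent, and a network intruder may generate cover traffic. When all data are observed, these side effects are harmless, because a control chart on the shifted stream raises an alarm whatever the other streams do. Under sampling control, the other streams compete for the sensors and can mask the change.

In this work, we determine the cost of masking. We monitor $K$ streams with $q$ sensors. At an unknown time, an unknown set of streams changes from $f_0$ to $f_1$, and from then on we assume nothing about the remaining streams. We seek the smallest worst-case delay subject to an average run length (ARL) to false alarm of at least $\gamma$.

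Without resource constraints, multi-stream change-point detection is understood up to an additive constant; see Pollak (1985) and Fellouris and Sokolov (2016). Arbitrary streams appear in the Byzantine model of Bayraktar and Lai (2015) and Fellouris, Bayraktar and Lai (2018). There they can also cause false alarms, but there is no sampling policy for them to mislead.

Under sampling control, Liu, Mei and Shi (2015) add a compensation parameter to the CUSUM statistics of unobserved streams. Zhang and Mei (2023) instead give each missing observation a likelihood ratio of one, which leads to their Thompson-Sampling-Shiryaev-Roberts-Pollak (TSSRP) algorithm. They study its ARL and sensor layouts, and report simulations on its robustness to misspecification. For one sensor and one changed stream, Xu, Mei and Moustakides (2021) attain the delay $\log\gamma/I+O(1)$. Doss and Zhu (2026) prove a bound of similar precision for Thompson and greedy Shiryaev rules when the change occurs at the start. Other post-change models are treated by Gopalan et al. (2021), Veeravalli et al. (2024), Chaudhuri et al. (2024) and Kartzman et al. (2026); see Halme and Koivunen (2026) for a survey. These guarantees concern fixed post-change distributions. We know of no earlier sharp result that allows arbitrary behavior of the other streams.

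Our contributions, for known densities and fixed $K$, are threefold.

1. We prove a lower bound for all schemes with a second-order term of order $\sqrt{\log\gamma}$ and an explicit constant. For one sensor we give a matching algorithm. This holds for every $K$ and every family of candidate affected sets with no stream common to all of them.
2. We show that the second-order term is bounded once there are more sensors than streams in the smallest candidate set.
3. We show by Gaussian examples that masking can make the delay of TSSRP linear in its threshold. The delay can be polynomial even if every reading is drawn from $f_0$ or $f_1$.

Square-root regret is familiar in multi-armed bandits (Auer et al., 2002), even when the best mean is known (Bubeck et al., 2013). Its constant has been studied in special two-armed models by Kolnogorov (2019) and Kobzar and Kohn (2022). Extra probes are known to reduce regret sharply in other settings (Bhaskara et al., 2023). Our lower bound borrows three ideas: the change-of-measure argument of Lai (1998), the equation $gg''=-1$ through which Mertens and Zamir (1976) found the normal density in repeated games, and the logarithmic barrier as a potential for a posterior (see Bubeck and Sellke, 2020). The main new step, Lemma 1, extends the solution of a one-dimensional equation to a potential on all posteriors without any loss in the constant.

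Section 2 formulates the problem and reviews TSSRP. Section 3 presents our algorithms and main theorems. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Problem Formulation and Backgrounds

### 2.1 Problem Formulation

Let $X_{k,t}$ be the reading of stream $k\in\{1,\dots,K\}$ at time $t\ge1$. Let $f_0\ne f_1$ be the densities of two mutually absolutely continuous laws, and put
$$\ell=\log(f_1/f_0),\qquad I=\int\ell f_1,\qquad \sigma^2=\int(\ell-I)^2f_1 .$$
We assume throughout that $\int\ell^2f_1<\infty$. Then $I$ and $\sigma$ are positive and finite.

At time $t$, a scheme selects a sensor layout $S_t$ of $q$ streams, observes them, and decides whether to raise an alarm. It may use its earlier observations and fresh random numbers. The alarm time is $T$. Under $P_\infty$, all readings are independent with density $f_0$, and we require
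$$E_\infty T\ge\gamma. \tag{1}$$

Prior knowledge is described by a family $\mathcal M$ of nonempty sets of streams. We assume that no stream belongs to all of them, and we write $m=\min_{M\in\mathcal M}|M|$. The basic case is the family of all singletons.

A *masked change* at time $\nu$ on $M\in\mathcal M$ is any sequential mechanism for generating the data with the following two properties.

* Before time $\nu$, the data are as under $P_\infty$.
* For $t\ge\nu$, given the whole past and $S_t$, the readings $X_{k,t}$, $k\in M$, are independent with density $f_1$.

We call the streams outside $M$ *decoys*. From time $\nu$ on, their readings may depend in any way on past and present readings and layouts. They may also remain in control, which gives the usual model. Define
$$D(T)=\sup E(T-\nu\mid T\ge\nu),$$
where the supremum is over all $\nu$ with $P_\infty(T\ge\nu)>0$, all $M\in\mathcal M$, and all masked changes. Let $D^*(\gamma)$ be the infimum of $D(T)$ over schemes satisfying (1). In all limits, $\gamma\to\infty$ and everything else is fixed.

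For $s\le m$, define
$$\alpha_s=\max_\omega\min_{M\in\mathcal M}\omega\{S:S\subset M\},\tag{2}$$
where $\omega$ ranges over distributions on sets of $s$ streams. Then $0<\alpha_s\le\alpha_1<1$. For singletons, $\alpha_1=1/K$.

Write $\bar\Phi=1-\Phi$. The function
$$\chi(x)=\frac{x\bar\Phi(x)}{\varphi(x)}=\int_0^\infty e^{-s-s^2/(2x^2)}\,ds$$
increases strictly from $0$ to $1$ on $(0,\infty)$. For $0<\alpha<1$, let $c(\alpha)$ be the root of
$$\chi(c)=1-\alpha.\tag{3}$$
Finally, put
$$a=\log\gamma,\qquad w(y)=\frac{\sigma\sqrt y}{qI^{3/2}} .$$

### 2.2 The TSSRP Algorithm

TSSRP starts from a uniformly random layout, with $R_{k,0}=0$ and $L_{k,0}=1$. It updates
$$R_{k,t}=(1+R_{k,t-1})e^{\ell(X_{k,t})1\{k\in S_t\}},\qquad L_{k,t}=L_{k,t-1}e^{\ell(X_{k,t})1\{k\in S_t\}}.$$
It next observes the $q$ streams with the largest values of $R_{k,t}+L_{k,t}\tilde R_{k,t}$, where $\tilde R_{k,t}$ is drawn from a prior. It stops when the sum of the $r$ largest $R_{k,t}$ reaches $A$.

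All four priors in the experiments of Zhang and Mei (2023) are supported on $[0,1]$. Their Theorem 2 states that $A/K\le E_\infty T=O(A)$. Hence (1) requires $A$ to be at least of order $\gamma$.

## 3 Bandit Change-Point Detection Under Masking

### 3.1 Methodology Development

A decoy that looks like a changed stream is itself evidence that the system is out of control. We therefore let a stream keep a sensor only while it supplies evidence quickly enough, and we retain that evidence when the sensor moves. Both algorithms below are of the stay-with-a-winner type, as is the rule of Xu, Mei and Moustakides (2021).

#### 3.1.1 No Spare Sensor

Suppose that $q\le m$. When an amount $y$ of log-likelihood is still missing, we forecast the time to the alarm by
$$\Psi(y)=\frac y{qI}+b\,w(y)\quad(y\ge0),\qquad \Psi(y)=0\quad(y<0).$$
The sensors move whenever the forecast alarm time slips by more than a small tolerance.

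> **Algorithm 1.** Parameters: $\omega$, $b$, $\epsilon$. Start with $y=a$.
>
> 1. Begin a *visit*: draw a layout $S$ from $\omega$, and put $\beta=\epsilon/(1+y)$.
> 2. Observe $S$ repeatedly. Give time $t$ the score $\log\{\beta+(1-\beta)e^{\Lambda_t}\}$, where $\Lambda_t=\sum_{k\in S}\ell(X_{k,t})$. Let $Z_s$ be the sum of the first $s$ scores of the visit.
> 3. After step $s$, raise the alarm if $Z_s\ge y$. Otherwise, if
> $$s+\Psi(y-Z_s)>\Psi(y)+\epsilon w(y),$$
> replace $y$ by $\min(a,y-Z_s)$ and return to 1.

The mixture in the score limits the harm that one arbitrary reading can do.

#### 3.1.2 A Spare Sensor

Suppose that $q>m$. Let $X^{(i)}_t$ be the reading of sensor $i$, and keep the unobserved streams in a queue.

> **Algorithm 2.** Parameters: $\Delta$, $\beta$. Put $\tilde\ell=\log\{\beta+(1-2\beta)e^\ell\}$. Start from any layout, with all statistics equal to zero.
>
> 1. Each sensor stays on its stream until the sum of $\tilde\ell-\Delta$ over its current visit is negative. That stream then joins the back of the queue, and the sensor takes the stream at the front. Simultaneous moves are processed one at a time.
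> 2. Update $V_{i,t}=\max\{0,V_{i,t-1}+\tilde\ell(X^{(i)}_t)\}$ and $V_t=\sum_iV_{i,t}$. For every set $J$ of $m$ sensors, update
> $$W_{J,t}=\max\Big\{V_t,\ W_{J,t-1}+\sum_{i\in J}\ell(X^{(i)}_t)\Big\}.$$
> 3. Raise the alarm when $\max_JW_{J,t}\ge a':=\log\{4\binom qm\beta^{-q}\gamma\}$.

### 3.2 Choice of Parameters

**Choice of $\omega$.** We take a maximizer in (2) with $s=q$.

**Choice of $b$ and $\epsilon$.** We take $b>c(\alpha_q)$ and then a sufficiently small $\epsilon\in(0,1)$. The two conditions on $\epsilon$ appear in Appendix A.3 and do not involve $\gamma$.

**Choice of $\Delta$ and $\beta$.** In Algorithm 2, we take any $\Delta$ and $\beta\in(0,1/2)$ with
$$mI/q<\Delta<I+\log(1-2\beta).\tag{4}$$
The right inequality lets a changed stream keep its sensor. The left one ensures that decoys that hold all the sensors supply evidence faster than the changed streams would. The role of $\Delta$ resembles that of the compensation parameter of Liu, Mei and Shi (2015), but it does not enter the alarm statistic.

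### 3.3 Theoretical Properties

Our first theorem limits what any scheme can achieve.

**Theorem 1 (Lower Bound).** *If $q\le m$, then*
$$D^*(\gamma)\ge\frac{a}{qI}+\{c(\alpha_1)-o(1)\}\,w(a).$$

The decoys in the proof are mild. Their conditional densities are within a factor $1\pm O(a^{-1/2})$ of $f_1$. Thus every stream changes, and the difficulty comes from streams that are slightly less informative than those in $M$.

Second, we bound the delay of Algorithm 1.

**Theorem 2 (Upper Bound).** *Let $q\le m$ and $b>c(\alpha_q)$. For every sufficiently small $\epsilon>0$, Algorithm 1 satisfies (1) and*
$$D(T)\le\frac a{qI}+(b+\epsilon)\,w(a)+O(\log a).$$

Letting $b\downarrow c(\alpha_q)$ and $\epsilon\downarrow0$ gives our main result.

**Corollary 1.** *If $q\le m$, then $D^*(\gamma)-a/(qI)$ has exact order $\sqrt{\log\gamma}$. If in addition $\alpha_q=\alpha_1$, which always holds for $q=1$, then*
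$$D^*(\gamma)=\frac{\log\gamma}{qI}+\frac{c(\alpha_1)+o(1)}{q}\sqrt{\frac{\sigma^2\log\gamma}{I^3}} .$$

Finally, one spare sensor removes the square-root term.

**Theorem 3 (Spare Sensor).** *If $m<q\le K$, then*
$$D^*(\gamma)=\frac{\log\gamma}{mI}+O(1).$$
*Under (4), Algorithm 2 satisfies (1) and $D(T)\le a/(mI)+CK$ for all $\gamma\ge1$, where $C$ depends only on $f_0,f_1,q,m,\Delta,\beta$.*

Both upper bounds hold conditionally on every pre-change history. The conclusions therefore also hold when the delay is maximized over that history.

## 4 Examples

### 4.1 Values of the Constant

With one sensor and one changed stream, the constant is $c_K=c(1/K)$.

| $K$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $c_K$ | 0.61 | 1.04 | 1.66 | 2.73 | 9.85 |

The expansion $1-\chi(x)=x^{-2}-3x^{-4}+O(x^{-6})$ gives $c_K^2=K-3+O(1/K)$.

If $\mathcal M$ consists of $N\ge2$ disjoint production lines, each with at least $q$ streams, then $\alpha_q=\alpha_1=1/N$. Corollary 1 is then sharp for $q$ sensors.

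If $\mathcal M$ consists of all sets of $m<K$ streams, then $\alpha_1=m/K$. The value is the same for the arcs of $m$ adjacent streams on a ring. With one sensor, knowing that the changed streams are adjacent therefore brings no gain at this order.

### 4.2 Robustness of TSSRP

The following examples lie outside the model of Zhang and Mei (2023) and do not contradict their theorems. They show a limit to the robustness seen in their simulations.

**Theorem 4.** *Let $f_0=N(0,1)$, $f_1=N(\theta,1)$ with $\theta>0$, and $q\le K-m$. Consider TSSRP with any $r$ and with priors supported on $[0,1]$.*

*(a) There is a masked change with deterministic decoys whose delay is at least $\binom{K-m}{q}\binom Kq^{-1}(A/r-3)$.*

*(b) For large $A$, there is a masked change in which every reading has conditional density $f_0$ or $f_1$ and whose delay is at least $c_0A^{1/3}$. Here $c_0>0$ does not depend on $A$.*

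## 5 Conclusions and Discussion

Under masking, the minimax delay exceeds its first-order term by order $\sqrt{\log\gamma}$ when $q\le m$, and by a bounded amount when $q>m$. For one sensor, the constant is given by (3). It depends on prior knowledge only through $\alpha_1$.

Several questions remain open. First, when $2\le q\le m$ and $\alpha_q<\alpha_1$, we only bound the constant between $c(\alpha_1)$ and $c(\alpha_q)$. Second, our expansions keep $K$ fixed. They need not be accurate when $K$ is large compared with $\log\gamma$, and we make no claim about numerical performance at moderate $\gamma$. Third, we assume the same known pair of densities for all streams, and decoys that are in control before the event.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 48–77.

Bayraktar, E. and Lai, L. (2015). Byzantine fault tolerant distributed quickest change detection. arXiv:1306.2086.

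Bhaskara, A., Gollapudi, S., Im, S., Kollias, K. and Munagala, K. (2023). Online learning and bandits with queried hints. *ITCS*.

Bubeck, S., Perchet, V. and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. *COLT*.

Bubeck, S. and Sellke, M. (2020). First-order Bayesian regret analysis of Thompson sampling. *ALT*.

Chaudhuri, A., Fellouris, G. and Tajer, A. (2024). Round robin active sequential change detection for dependent multi-channel data. arXiv:2403.16297.

Doss, C. R. and Zhu, Q. (2026). Active sampling for change-point detection. arXiv:2612.02773.

Fellouris, G., Bayraktar, E. and Lai, L. (2018). Efficient Byzantine sequential change detection. arXiv:1609.02661.

Fellouris, G. and Sokolov, G. (2016). Second-order asymptotic optimality in multisensor sequential change detection. arXiv:1410.3815.

Gopalan, A., Saligrama, V. and Lakshminarayanan, B. (2021). Bandit quickest changepoint detection. arXiv:2107.10492.

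Halme, T. and Koivunen, V. (2026). Multi-stream quickest change detection: foundations and recent advances. arXiv:2604.18008.

Kartzman, J., Hawkins, C. and Hale, M. (2026). Approximately optimal multi-stream quickest change detection. arXiv:2601.22561.

Kiefer, J. and Wolfowitz, J. (1956). On the characteristics of the general queueing process, with applications to random walk. *Ann. Math. Statist.* 27, 147–161.

Kobzar, V. A. and Kohn, R. V. (2022). A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767.

Kolnogorov, A. (2019). Gaussian one-armed bandit and optimization of batch data processing. arXiv:1901.08845.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44, 2917–2929.

Liu, K., Mei, Y. and Shi, J. (2015). An adaptive sampling strategy for online high-dimensional process monitoring. *Technometrics* 57, 305–319.

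Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* 41, 520–527.

Mertens, J.-F. and Zamir, S. (1976). The normal distribution and repeated games. *Internat. J. Game Theory* 5, 187–197.

Pollak, M. (1985). Optimal detection of a change in distribution. *Ann. Statist.* 13, 206–227.

Veeravalli, V. V., Fellouris, G. and Moustakides, G. V. (2024). Quickest change detection with controlled sensing. arXiv:2310.17223.

Xu, Q., Mei, Y. and Moustakides, G. V. (2021). Optimum multi-stream sequential change-point detection with sampling control. *IEEE Trans. Inform. Theory* 67, 7627–7636.

Zhang, W. and Mei, Y. (2023). Bandit change-point detection for real-time monitoring high-dimensional data under sampling control. *Technometrics* 65, 33–43. arXiv:2009.11891.

## Appendix A: Proofs

### A.1 A Potential Function

Let $\mathcal N$ be a family of sets of streams, and let $\Sigma$ be the open simplex of strictly positive distributions on $\mathcal N$. Suppose that $\pi_0\in\Sigma$ satisfies $\pi_0\{M:j\in M\}=\alpha\in(0,1)$ for every stream $j$. For $\pi\in\Sigma$ and $0<p<1$, write
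$$\pi^{j,p}=p\,\pi(\cdot\mid j\in M)+(1-p)\,\pi(\cdot\mid j\notin M).$$
In the proof of Theorem 1, a reading from stream $j$ moves the posterior along this segment.

**Lemma 1.** *Let $c=c(\alpha)$. There is a $C^2$ function $u:\Sigma\to(0,c]$ such that $u(\pi_0)=c$, the set $\{u\ge\eta\}$ is compact for each $\eta>0$, and for all $\pi,j,p$,*
$$p^2\frac{d^2}{dp^2}u(\pi^{j,p})\ge-\frac1{u(\pi^{j,p})}.\tag{5}$$

*Proof.* **Step 1: one dimension.** Put $\lambda=(1-\alpha)/\{\alpha\bar\Phi(c)\}$. For $1/(1+\lambda)<p<1$, define $x=x(p)$ and $U(p)$ by
$$\frac{1-p}p=\lambda\bar\Phi(x),\qquad U(p)=p\lambda\varphi(x).$$
Differentiation gives $x'=1/(pU)$, and then
$$U'=\frac{U-x}p,\qquad U''=-\frac1{p^2U}.\tag{6}$$
We have $x(\alpha)=c$. By (3), $U(\alpha)=c$, and so $U'(\alpha)=0$. Hence $U$ decreases strictly from $c$ to $0$ on $[\alpha,1)$.

**Step 2: definition of $u$.** Let
$$e(p)=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p},\qquad \mathcal E(\pi)=\sum_M\pi_0(M)\log\frac{\pi_0(M)}{\pi(M)}.$$
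Define $\Gamma$ on $[0,\infty)$ by $\Gamma(e(z))=U(z)$ for $\alpha\le z<1$, and set $u=\Gamma\circ\mathcal E$. Then $u(\pi_0)=c$. The sets $\{u\ge\eta\}$ are compact because the sublevel sets of $\mathcal E$ are.

The function $u$ is smooth away from $\pi_0$. Near $z=\alpha$, the quantity $\operatorname{sgn}(z-\alpha)\sqrt{e(z)}$ is a smooth coordinate, and $U'(\alpha)=0$. So near $\pi_0$,
$$u=c-C\mathcal E+g(\rho),\qquad\rho=\sqrt{\mathcal E},$$
where $C$ is a constant and $g$ is smooth with $g(0)=g'(0)=g''(0)=0$. The Hessian of $\mathcal E$ at $\pi_0$ is positive definite, so $\nabla\rho=O(1)$ and $\nabla^2\rho=O(1/\rho)$. The gradient and Hessian of $g(\rho)$ therefore tend to zero at $\pi_0$. Thus $u$ is $C^2$, and it suffices to prove (5) where $\pi^{j,p}\ne\pi_0$.

**Step 3: reduction to a quadratic.** By the chain rule for relative entropy, $\mathcal E(\pi^{j,p})=e(p)+e_0$, where $e_0\ge0$ does not depend on $p$. Fix the point at which (5) is to be checked, and let $z>\alpha$ satisfy $e(z)=e(p)+e_0$. Put $h=-\Gamma'>0$ and
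$$s(p)=p\,e'(p)=\frac{p-\alpha}{1-p}\in(-\alpha,\infty).$$
We have $p^2e''(p)=\alpha+(s(p)+\alpha)^2/(1-\alpha)$. The left side of (5) therefore equals $-Q(s(p))$, where
$$Q(s)=h(e(z))\Big\{\alpha+\frac{(s+\alpha)^2}{1-\alpha}\Big\}+h'(e(z))\,s^2.$$
The same calculation for $U=\Gamma\circ e$ gives
$$Q(s(z))=-z^2U''(z)=\frac1{U(z)}=\frac1{u(\pi^{j,p})}.$$
It remains to show that $Q(s(p))\le Q(s(z))$.

**Step 4: comparison.** As a function of $s$, the quantity $e$ vanishes at $0$ and has derivative
$$\frac{(1-\alpha)s}{(s+\alpha)(1+s)}.$$
It is increasing for $s\ge0$, and for $0\le s<\alpha$ its value at $-s$ is at least its value at $s$. Since $e(p)\le e(z)$, it follows that $|s(p)|\le s(z)$.

Clearly $Q'(0)>0$. At the other endpoint,
$$\frac12Q'(s(z))=\frac{z\,h(e(z))}{1-z}+z\,e'(z)h'(e(z))=z(1-z)\frac d{dz}\frac{h(e(z))}{1-z}.$$
By (6),
$$\frac{h(e(z))}{1-z}=\frac{-U'(z)}{1-\alpha/z}=\frac{\int_\alpha^zU(t)^{-1}t^{-2}\,dt}{\alpha\int_\alpha^zt^{-2}\,dt}.$$
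This is a weighted average of the increasing function $1/(\alpha U)$ over $[\alpha,z]$, so it increases with $z$. Hence $Q'(s(z))\ge0$.

Since $Q'$ is affine, $Q$ is nondecreasing on $[0,s(z)]$. Also $Q(s)-Q(-s)=2Q'(0)s\ge0$ for $s\ge0$. Therefore $Q(s(p))\le Q(|s(p)|)\le Q(s(z))$. ∎

### A.2 Proof of Theorem 1

Write $\alpha=\alpha_1$ and $c=c(\alpha)$, and fix $0<\eta<\min(1,c)$. Take a scheme satisfying (1). We may assume that $D=D(T)\le2a/(qI)$. All error terms below are uniform over such schemes.

**Step 1: the change time.** Let $N=\lceil a^2\rceil$. As in Lai (1998), there is a $\nu$ with $P_\infty(T\ge\nu)>0$ and
$$P_\infty(T<\nu+N\mid T\ge\nu)\le N/\gamma.\tag{7}$$
Otherwise $E_\infty T<N\sum_{i\ge0}(1-N/\gamma)^i=\gamma$. From now on, all laws are conditioned on $T\ge\nu$, and sampling is continued in some fixed way after $T$.

Number the observed readings from time $\nu$ on as $1,2,\dots$, in order of stream index within each time step. Let $j_i$ be the stream that gives reading $i$. Let $\mathcal G_i$ contain everything the scheme knows just before reading $i+1$, including $j_{i+1}$. Then $\tau=q(T-\nu+1)$ is a stopping time for $(\mathcal G_i)$.

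**Step 2: the decoys.** By the minimax theorem and (2), there is a distribution on $\mathcal M$ that includes each stream with probability at most $\alpha$. Add missing streams independently, with probabilities chosen to make every inclusion probability exactly $\alpha$. Call the resulting distribution $\pi_0$, its support $\mathcal N$, and take $u$ from Lemma 1. Every member of $\mathcal N$ contains a member of $\mathcal M$.

By standardizing a truncation of $\ell$, choose a bounded function $\xi$ with
$$\int\xi f_1=0,\qquad\int\xi^2f_1=1,\qquad\sigma':=\int\xi\ell f_1\ge(1-\eta)\sigma.$$

We define laws $P_M$, $M\in\mathcal N$, recursively, together with the posterior $\pi_i$ of $M$ given $\mathcal G_i$ under $\bar P=\sum_M\pi_0(M)P_M$. Put $n=\lfloor(1-\eta)a/I\rfloor$ and $n_i=a/I-i$. Let $\kappa$ be the first $i$ such that $i=n$ or $u(\pi_i)\le\eta$. For $i<\kappa$, set
$$d_i=\frac{u(\pi_i)}{\sqrt{n_i}},\qquad p_i=\pi_i\{M:j_{i+1}\in M\},\qquad\delta_i=\frac{d_i}{1-p_i}.$$
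For $i\ge\kappa$, set $d_i=\delta_i=0$.

Under $P_M$, reading $i+1$ has conditional density $f_1$ if $j_{i+1}\in M$, and $(1-\delta_i\xi)f_1$ otherwise. Unobserved readings are drawn independently from $f_1$. By compactness of $\{u\ge\eta\}$, we have $\delta_i=O(a^{-1/2})$ uniformly, so these are densities for large $a$. Each $P_M$ is a masked change, and hence $E_M\tau\le q(D+1)$.

**Step 3: a lower bound on $\sum d_i$.** Let $i<\kappa$. Under $\bar P$, the next reading $X$ has conditional density $(1-d_i\xi)f_1$. Bayes' rule gives
$$\pi_{i+1}=\pi_i^{\,j_{i+1},\,p'},\qquad p'=\frac{p_i}{1-d_i\xi(X)}.$$
The increment $p'-p_i$ is uniformly $O(a^{-1/2})$. It has conditional mean zero and conditional variance $p_i^2d_i^2(1+o(1))$.

The Hessian of $u$ is uniformly continuous on a neighborhood of $\{u\ge\eta\}$. Taylor's formula and (5) therefore give
$$\bar E\{u(\pi_{i+1})\mid\mathcal G_i\}\ge u(\pi_i)-\frac{d_i^2}{2u(\pi_i)}-o(1/a)=u(\pi_i)\Big(1-\frac1{2n_i}\Big)-o(1/a).$$
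Since $n_i\ge\eta a/I$, we have $\sqrt{n_{i+1}}=\sqrt{n_i}\,\{1-1/(2n_i)+O(a^{-2})\}$. Thus
$$\bar E\{\sqrt{n_{i+1}}\,u(\pi_{i+1})\mid\mathcal G_i\}\ge\sqrt{n_i}\,u(\pi_i)-d_i-o(a^{-1/2}).$$
At $\kappa$, either $u(\pi_\kappa)\le\eta$ or $n_\kappa\le\eta a/I+1$. Summing over $i<\kappa$ yields
$$\bar E\sum_id_i\ge\{c-\eta-c\sqrt\eta-o(1)\}\sqrt{a/I}.\tag{8}$$

**Step 4: from information to delay.** Let $\mathcal L^M_i$ be the log-likelihood ratio of $P_M$ to $P_\infty$ on $\mathcal G_i$. Since $\log(1-x)\le-x$,
$$\int(1-\delta\xi)f_1\log\frac{(1-\delta\xi)f_1}{f_0}\le I-\sigma'\delta+\delta^2.\tag{9}$$
For large $a$, the increments of $\mathcal L^M$ under $P_M$ thus have conditional mean at most $I$. Their conditional variances are bounded. Chebyshev's inequality, a change of measure and (7) give
$$P_M(\tau\le n)\le P_M\{\mathcal L^M_n>(1-\eta/2)a\}+e^{(1-\eta/2)a}N/\gamma\to0.\tag{10}$$

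By Markov's inequality, $P_M(\tau>qN)=O(1/a)$. The data processing inequality for the event $\{\tau\le qN\}$, together with (7), gives
$$E_M\mathcal L^M_{\tau\wedge qN}\ge P_M(\tau\le qN)\log(\gamma/N)-\log2\ge a-O(\log a).$$

We bound the left side using (9) and average over $\pi_0$. Because $\bar E(\delta_i1\{j_{i+1}\notin M\}\mid\mathcal G_i)=d_i$ and $\sum_i\delta_i^2=O(1)$, we obtain
$$a-O(\log a)\le qI(D+1)-\sigma'\,\bar E\sum_{i<\tau}d_i+O(1).$$
We always have $\sum_id_i=O(\sqrt a)$, and $d_i=0$ for $i\ge n$. By (10), removing the restriction $i<\tau$ changes the expectation by $o(\sqrt a)$. Now (8) gives
$$D\ge\frac a{qI}+\frac{\sigma'}{\sigma}\{c-\eta-c\sqrt\eta-o(1)\}\,w(a).$$
Letting $\eta\downarrow0$ completes the proof. ∎

### A.3 Proof of Theorem 2

**False alarms.** Let $\lambda_t$ be the score at time $t$. Under $P_\infty$, the variable $e^{\lambda_t}$ has conditional mean one. Put $R_0=0$ and $R_t=(1+R_{t-1})e^{\lambda_t}$, so that $R_t-t$ is a martingale. At the alarm, the scores since $y$ was last set to $a$ sum to at least $a$. Hence $R_T\ge\gamma$, and optional stopping with Fatou's lemma gives (1).

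**The slip of an arbitrary visit.** Suppose that a visit starts from $y$ and ends, by a move or an alarm, after $s$ steps. Its *slip* is
$$\zeta=s+\Psi(y-Z_s)-\Psi(y).$$
One step earlier, this expression was at most $\epsilon w(y)$. The last score is at least $\log\beta$, and $\Psi$ is nondecreasing and subadditive. So for all data,
$$\zeta\le H(y):=\epsilon w(y)+1+\Psi\Big(\log\frac{1+y}\epsilon\Big).\tag{11}$$
The function $H$ is increasing, and $H(y)=\epsilon w(y)+O(\log y)$ as $y\to\infty$.

**The slip of a good visit.** Call a visit *good* if its first reading is at time $\nu$ or later and its layout lies in $M$. The law of its slip depends only on $y$. Put
$$\psi(x)=\varphi(x)-x\bar\Phi(x),\qquad v(x)=x-b\,\psi(x)/\psi(b).$$
We claim that for good visits,
$$\liminf_{y\to\infty}\frac{E\{H(y)-\zeta\}}{w(y)}\ge v(b+\epsilon).\tag{12}$$

Write $\mu=qI$, $n=y/\mu$ and $w=w(y)$, so that $\mu w=\sigma\sqrt{qn}$. Let $Z'_s\le Z_s$ be the partial sums of $\Lambda_t+\log(1-\beta)$, continued with independent copies after the visit ends. Let $N$ be the first $s$ with $Z'_s\ge y$, and let $\mathcal A_y$ be the event that
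$$s+\Psi(y-Z'_s)-\Psi(y)\le\epsilon w\qquad\text{for all }s<N.$$
On $\mathcal A_y$, the visit ends in an alarm within $N$ steps. Together with (11), this gives
$$H(y)-\zeta\ge\{\epsilon w+\Psi(y)-N\}^+\,1_{\mathcal A_y}.\tag{13}$$

Note that $n\log(1-\beta)=O(1)$. By Donsker's theorem and the Skorokhod representation, along any sequence $y\to\infty$ we may assume that almost surely
$$Z'_s=\mu s+\mu w\{B_{s/n}+o(1)\}\qquad\text{uniformly in }s\le2n,$$
where $B$ is a standard Brownian motion. Then $(N-n)/w\to-B_1$. Uniformly in $s<N$, with $t=\min(s/n,1)$,
$$\frac{s+\Psi(y-Z'_s)-\Psi(y)}w=-B_t+b\sqrt{1-t}-b+o(1).$$

Put $Y_t=b+\epsilon+B_t$ and $\mathcal A=\{Y_t>b\sqrt{1-t}\text{ for all }t\in[0,1]\}$. On $\mathcal A$, the event $\mathcal A_y$ eventually holds, and the right side of (13) divided by $w$ tends to $Y_1$. By Fatou's lemma, the left side of (12) is at least $E(Y_1;\mathcal A)$.

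To evaluate this, consider the martingale with terminal value $Y_1-b\max(-Y_1,0)/\psi(b)$. At time $t<1$ it equals
$$Y_t-\frac b{\psi(b)}\sqrt{1-t}\ \psi\Big(\frac{Y_t}{\sqrt{1-t}}\Big).$$
It starts at $v(b+\epsilon)$, vanishes when $Y_t=b\sqrt{1-t}$, and ends at $Y_1$ on $\mathcal A$. Optional stopping gives $E(Y_1;\mathcal A)=v(b+\epsilon)$, which proves (12).

**Choice of $\epsilon$.** We have $v(b)=0$. Since $b>c(\alpha_q)$,
$$v'(b)=\frac{\varphi(b)}{\psi(b)}=\frac1{1-\chi(b)}>\frac1{\alpha_q}.$$
Choose $\epsilon$ so small that $\alpha_qv(b+\epsilon)>\epsilon$ and that, during a good visit,
$$p_0:=P\{\Lambda_t+\log(1-\epsilon)\ge\mu\}>0.$$
The second condition can be met because $\sigma>0$.

Each visit beginning at time $\nu$ or later is good with conditional probability at least $\alpha_q$. By (11), its conditional expected slip is at most $H(y)-\alpha_qE\{H(y)-\zeta\}$, where the expectation refers to a good visit. By (12), this is nonpositive for all $y\ge y_*$, where $y_*$ does not depend on $\gamma$.

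If $y<y_*$, the slip is at most $H(y_*)$. A visit whose scores are all at least $\mu$ never triggers a move. So a visit with $y<y_*$ ends in an alarm with conditional probability at least $p_*=\alpha_qp_0^{\lceil y_*/\mu\rceil}$. There is at most one alarm, so the expected number of such visits from time $\nu$ on is at most $1/p_*$.

**The delay.** Fix any pre-change history with $T\ge\nu$. Between visits, define the forecast as the elapsed time plus $\Psi(y)$. At the alarm, define it as $T$. A visit increases the forecast by at most its slip, and the forecast is never below the elapsed time.

Once any visit in progress at the change has ended, the forecast is at most $\nu-1+\Psi(a)+H(a)$, by (11). Any finite number of further visits adds at most $H(y_*)/p_*$ to its expectation. The end times of these visits increase to $T$, so monotone convergence gives
$$D(T)\le\Psi(a)+H(a)+H(y_*)/p_*=\frac a{qI}+(b+\epsilon)w(a)+O(\log a).\qquad∎$$

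### A.4 Proof of Theorem 3

**False alarms.** Under $P_\infty$, the sensor readings are independent with density $f_0$, and $\int e^{\tilde\ell}f_0=1-\beta$. Each $e^{V_{i,s}}$ is a maximum over starting times. Bounding the maxima by sums gives $E_\infty e^{V_s}\le\beta^{-q}$. Moreover,
$$W_{J,t}=\max_{0\le s\le t}\Big\{V_s+\sum_{s<t'\le t}\ \sum_{i\in J}\ell(X^{(i)}_{t'})\Big\}.$$
For fixed $J$ and $s$, the exponential of the expression in braces is a martingale in $t\ge s$. The maximal inequality and a union bound give
$$P_\infty(T\le n)\le\frac{n+1}{4\gamma}\le\frac n{2\gamma}\qquad(n\ge1).$$
Hence $E_\infty T\ge\int_0^{2\gamma}\{1-x/(2\gamma)\}\,dx=\gamma$.

**Upper bound.** We may assume that $|M|=m$, by treating any further changed streams as decoys. Condition on a pre-change history with $T\ge\nu$, relabel time $\nu$ as $1$, and let the sampling continue forever.

For $k\in M$, consider the partial sums of $\tilde\ell-\Delta$ over the observed post-change readings of stream $k$. If there are only finitely many, continue with independent copies. By (4), this is a random walk with positive drift, and its increments are bounded below. Let $n_k$ be the last index at which it is negative, or $0$ if there is none. A Chernoff bound shows that $\bar n=\max_{k\in M}n_k$ has finite mean.

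The walk is negative whenever a visit to $k$ ends. Indeed, every completed visit has a negative sum, and any pre-change part of the first visit has a nonnegative sum. So the visits to $k$ that end contain at most $\bar n$ post-change readings in total.

Let $t_*\le\infty$ be the supremum of the times at which some stream of $M$ is not in a never-ending visit, with $t_*=0$ if there are none. Some single $k\in M$ has this property at every time $1\le t\le t_*$. During that period it is observed at most $\bar n$ times and has at most $\bar n+1$ spells in the queue. Each move advances it in the queue. Hence the number $N$ of times $t\le t_*$ at which some sensor moves satisfies
$$N\le\bar n+K(\bar n+1).$$

Put $C_0=\Delta-\log\beta$. The sum of $\tilde\ell-\Delta$ is at least $-C_0$ over a completed visit and nonnegative over an unfinished one. Summing for each sensor from the start of the visit that contains time $1$, we get
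$$V_t\ge q\Delta t-qC_0N\qquad(0\le t\le t_*).$$

Let $Z_t=\sum_{s=1}^t\sum_{k\in M}\ell(X_{k,s})$, including unobserved readings. This random walk has drift $mI<q\Delta$. Put $Y=\sup_{t\ge0}(Z_t-q\Delta t)$. After $t_*$, a fixed set $J$ of sensors observes $M$, so $W_{J,t}\ge V_{t_*}+Z_t-Z_{t_*}$. Therefore, for all $t$,
$$\max_JW_{J,t}\ge Z_t-Y-qC_0N.$$

Let $\tau$ be the first time that $Z_t\ge a'$, and put $Y'=\sup_{s\ge0}(mIs/2-Z_{\tau+s}+Z_\tau)$. Then
$$T\le\tau+1+\frac{2(Y+Y'+qC_0N)}{mI}.$$
The maximum of a random walk with negative drift and finite variance has finite mean (Kiefer and Wolfowitz, 1956). This applies to $Y$ and $Y'$. For positive drift and finite variance, the mean overshoot is bounded uniformly in the level (Lorden, 1970). Wald's identity then gives $E\tau\le a'/(mI)+O(1)$. This proves the stated bound for Algorithm 2.

**Lower bound.** This is the classical bound for fully observed data (compare Pollak, 1985). We include a proof under our moment assumption.

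Take $|M|=m$, leave the decoys in control, and write $E_\nu$ for the expectation when the change is at $\nu$. Put $\Lambda_t=\sum_{k\in M}\ell(X_{k,t})$, $R_0=0$, $R_t=(1+R_{t-1})e^{\Lambda_t}$ and $T_n=T\wedge n$. Then $E_\infty R_{T_n}=E_\infty T_n$. By a change of measure,
$$E_\infty\sum_{0\le t<T_n}(1+R_t)=\sum_{\nu\ge1}E_\nu(T_n-\nu+1)^+\le\{D(T)+1\}E_\infty T_n.$$

Let $\phi(x)=x\log x$ and $\varrho=E_\infty e^{\Lambda_1/2}<1$. Given the past,
$$E_\infty\{\phi(R_{t+1})\mid\cdot\,\}=\phi(1+R_t)+mI(1+R_t)\le\phi(R_t)+1+2\sqrt{R_t}+mI(1+R_t),$$
$$E_\infty\{\sqrt{R_{t+1}}\mid\cdot\,\}\le\varrho\,(1+\sqrt{R_t}).$$
Summing the second inequality gives $E_\infty\sum_{t<T_n}\sqrt{R_t}\le\varrho\,E_\infty T_n/(1-\varrho)$. Summing the first and applying Jensen's inequality to $\phi$ then gives
$$\log E_\infty T_n\le mI\{D(T)+1\}+1+\frac{2\varrho}{1-\varrho}.$$
Let $n\to\infty$ and use (1). ∎

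### A.5 Proof of Theorem 4

Take $\nu=1$ and $|M|=m$. The first layout misses $M$ with probability $\binom{K-m}q/\binom Kq$, and we condition on such a layout. A stream that has never been observed has $R_{k,t}=t$ and sampling statistic at most $t+1$. So the layout stays fixed as long as every observed stream has $R_{k,t}>t+1$.

(a) Let every decoy read $\theta/2+(\log3)/\theta$ at time $1$ and $\theta/2$ afterwards. The observed streams then have $R_{k,t}=t+2$ for all $t$. The layout never changes, and an alarm requires $r(T+2)\ge A$.

(b) Put $A_0=A^{2/3}$ and $n=\lfloor\eta A^{1/3}\rfloor$. Independently across decoys, draw $X_{k,t}$ from $f_1$ if $R_{k,t-1}<A_0$, and from $f_0$ otherwise. Let $R_t$ be the statistic of such a decoy when it is observed at every time.

Until $R_t$ first reaches $A_0$, the process $\log R_t$ dominates a Gaussian random walk with positive drift. That walk exceeds $\log(t+1)$ for all $t\ge1$ with some probability $p_1>0$, which does not depend on $A$.

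With $C=e^{\theta^2}$, we have
$$E(R_{t+1}\mid R_t)\le R_t+C(A_0+1),\qquad E(1/R_{t+1}\mid R_t)\le1/R_t+C/A_0.$$
By optional stopping, the probability that $R_t$ reaches $A/r$ by time $n$ is at most $rCn(A_0+1)/A$. The probability that it reaches $A_0$ and then falls to $n+1$ or below by time $n$ is at most $(n+1)(1+Cn)/A_0$. For a small fixed $\eta$ and large $A$, these two bounds sum to at most $p_1/2$.

Thus, with probability at least $(p_1/2)^q$, all $q$ observed decoys satisfy $t+1<R_{k,t}<A/r$ for every $1\le t\le n$. On this event the layout stays fixed and $T>n$. ∎
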